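# Local Optima of Sparse Bilinear Matching: A Sharp Threshold for Degeneracy and a Cosine Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Mapping to Latent Structures (RMLS) matches queries and documents through two linear mappings into $\mathbb R^d$, whose rows are bounded in both $\ell_1$ and $\ell_2$ norm. The $\ell_2$ bound is meant to exclude degenerate solutions of rank one. On connected nonnegative data, however, every global optimum is still degenerate, so an informative optimum can only be local. In this paper, we ask which constraint creates such local optima and how far below the global optimum they can lie. Normalize the $\ell_2$ bounds to one. For $d\ge3$, we show that non-degenerate local optima can occur exactly when one of the $\ell_1$ bounds is below $\sqrt d$. In that case every feasible model with unit rows is part of a strict local optimum for some positive data. For general data and $\ell_1$ bounds $\sqrt d\cos\phi_x$ and $\sqrt d\cos\phi_y$, the worst ratio of a local to a global optimum tends to $\max\{0,\cos(\phi_x+\phi_y)\}$ as $d$ grows. We also determine the limit for nonnegative data. With a fixed sparsity budget, enlarging the latent space takes the worst local optimum from nearly the optimal value to zero.

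**Keywords:** bilinear matching, regularized mapping to latent structures, sparsity, local optima, Grothendieck-type inequality

## 1. Introduction

A bilinear matching model maps a query and a document into a common latent space and scores them by a dot product. Wu, Lu, and Li (2013) learn the two mappings by maximizing the alignment between scores and clicks. Their model, RMLS, bounds the $\ell_1$ and $\ell_2$ norms of every row of the mappings, which makes training sparse and parallel.

Wu et al. observe that, with $\ell_1$ bounds alone, nonnegative data admit an optimal solution in which all rows of each mapping coincide. They add the $\ell_2$ bounds in part to avoid it. Yet the same solution remains optimal after rescaling (Proposition 1). Any non-degenerate optimum must therefore be a local optimum that is not global. This raises two questions. Which constraint makes such optima possible? How much alignment can they lose?

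The first answer is the $\ell_1$ constraint. With $\ell_2$ bounds alone, all local optima are degenerate once $d\ge3$. We show that removing any part of the Euclidean ball by an $\ell_1$ bound, however small the part and even on one side only, allows essentially arbitrary local optima.

The second answer is an explicit formula. Suppose that the $\ell_1$ bounds equal $\sqrt k$ times the $\ell_2$ bounds, with $k$ large and $k\le d\le 2k$. The worst local optimum then attains asymptotically a fraction $2k/d-1$ of the global optimum on general data, and $2-d/k$ on nonnegative data. For $d\ge2k$, no positive fraction is guaranteed.

The paper makes three contributions: 1) the exact threshold for non-degenerate local optima; 2) a guarantee for all local optima under row-wise $\ell_1$ and $\ell_2$ constraints; 3) strict local optima that match this guarantee asymptotically for every pair of sparsity levels.

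## 2. Related Work

Without its $\ell_1$ constraints, RMLS is a low-rank factorization of a semidefinite program in the sense of Burer and Monteiro (2003). Following Montanari (2016), Mei et al. (2017) prove a Grothendieck-type inequality for local maxima over products of spheres. For bilinear objectives it gives the ratio $1-2/(d-1)$. Two recent preprints obtain the sharp ratio for positive semidefinite costs (arXiv:2612.34824) and treat further programs, including the Max-$k$-Cut relaxation (arXiv:2612.40367). In these works the constraints are invariant under rotations of the latent space, and for generic costs on spheres a large $d$ removes all spurious local optima (Boumal et al., 2016). An $\ell_1$ constraint breaks this invariance. The inequality of Mei et al. corresponds to the single point $\phi_x=\phi_y=0$ of our law.

For nonnegative weights, the problem without $\ell_1$ constraints is synchronization on spheres. On connected graphs all local optima are global when $d\ge3$ (Markdahl et al., 2018; McRae and Boumal, 2024). We show that this fails under every non-vacuous $\ell_1$ constraint.

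Wang and Kolter (2020) use sparse unit rows in a factorized program for community detection. McRae and Zhang (2026) show that a larger rank can create spurious optima in the matrix LASSO, through a different mechanism involving restricted isometry constants. To our knowledge, the worst-case ratio under row sparsity has not been determined before.

Our guarantee uses the Gaussian tangent directions of Mei et al. (2017), and bounds a remainder by the semidefinite value as in Rietz (1974). The dual matrix in our signed examples is modeled on the negative-weight adversary method of Høyer et al. (2007).

## 3. The Matching Problem

### 3.1 Model

Let $A=(a_{uv})$ be the response-weighted average of the outer products of query and document feature vectors. Nonnegative features and click counts give $A\ge0$, while signed features can give any matrix. Let $x_u,y_v\in\mathbb R^d$ be the rows of the mappings $L_x,L_y$. RMLS is the program

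$$
\max\ F=\sum_{u,v}a_{uv}\langle x_u,y_v\rangle
\quad\text{s.t.}\quad |x_u|_1\le\lambda_x,\ \|x_u\|\le1,\ |y_v|_1\le\lambda_y,\ \|y_v\|\le1. \tag{1}
$$

By tightening redundant bounds and rescaling, we have made the $\ell_2$ bounds one, and we may assume $1\le\lambda_x,\lambda_y\le\sqrt d$. Put

$$
k_x=\lfloor\lambda_x^2\rfloor,\qquad k_y=\lfloor\lambda_y^2\rfloor,\qquad \Delta=k_x+k_y-d .
$$

Let $\mathrm{OPT}(A)$ be the value of (1). Let $\mathrm{SDP}(A)\ge\mathrm{OPT}(A)$ be the maximum of $F$ over unit vectors of any dimension. We define $\rho$ as the infimum of $F/\mathrm{OPT}(A)$ over all nonzero $A$, of any size, and all local maxima of (1). We define $\rho_+$ in the same way with $A\ge0$. Shrinking $L_x$ shows that $F\ge0$ at a local maximum, so $0\le\rho\le\rho_+\le1$.

### 3.2 Degenerate Solutions

A solution is *degenerate* if all rows of both mappings equal one unit vector. Such a model ranks the documents in the same order for all nonzero nonnegative queries. A matrix $A\ge0$ is *connected* if the bipartite graph of its positive entries is connected.

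**Proposition 1** *Let $A\ge0$ be connected. Every global maximum of (1) is degenerate. If $\lambda_x=\lambda_y=\sqrt d$ and $d\ge3$, so is every local maximum.*

The second statement is essentially the synchronization theorem cited above. Appendix A gives the proof.

## 4. Existence of Non-Degenerate Local Optima

The condition $\lambda_x=\lambda_y=\sqrt d$ says that both $\ell_1$ constraints are vacuous. It cannot be relaxed at all. This theorem and those that follow are proved in Appendix B.

**Theorem 1** *Suppose that $\min(\lambda_x,\lambda_y)<\sqrt d$. Every feasible pair of mappings with unit rows can be extended, by adding rows, to a strict local maximum of (1) for some entrywise positive $A$, with $L_xL_y^\top$ of rank $d$. It remains a strict local maximum when any number of zero columns is appended.*

In particular, a fixed data set can have a non-global strict local maximum at every larger latent dimension.

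## 5. Quality of Local Optima

We first give a guarantee for all local maxima, and then examples that nearly attain it.

**Theorem 2** *Suppose that $k_x,k_y\ge2$. Define $\psi_x,\psi_y\in(0,\pi/2)$ by $\cos^2\psi_x=(k_x-1)/d$ and $\cos^2\psi_y=(k_y-1)/d$. Every local maximum of (1) satisfies*

$$
F\ge\cos(\psi_x+\psi_y)\,\mathrm{SDP}(A).
$$

*If $A\ge0$, so that $\mathrm{OPT}(A)=\sum a_{uv}$, it also satisfies*

$$
F\ge\frac{\Delta-2}{\sqrt{(k_x-1)(k_y-1)}}\sum_{u,v}a_{uv}.
$$

Write $m^{\underline j}=m(m-1)\cdots(m-j+1)$.

**Theorem 3** *Suppose that $\lambda_x^2,\lambda_y^2$ are integers, not both equal to $d$. Then*

$$
\rho_+\le\frac{\max(\Delta,0)}{\sqrt{k_xk_y}}.
$$

*If $\Delta\ge1$, then with $J=d-\max(k_x,k_y)$,*

$$
\rho\le\frac{\sqrt{k_xk_y}}{\sum_{j=0}^{J}(d-2j)\,r_j},
\qquad
r_j=\sqrt{\frac{(d-k_x)^{\underline j}\,(d-k_y)^{\underline j}}{(k_x-1)^{\underline j}\,(k_y-1)^{\underline j}}}. \tag{2}
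$$

*The bound (2) equals $(\Delta+1)/(d+1)$ when $k_x=k_y$. Both bounds hold even if only strict local maxima are counted.*

For $\lambda_x^2=\lambda_y^2=k$ with $d/2<k<d$, the two theorems give

$$
\frac{2k-d-2}{d}\le\rho\le\frac{2k-d+1}{d+1},
\qquad
\frac{2k-d-2}{k-1}\le\rho_+\le\frac{2k-d}{k}.
$$

In the limit the bounds meet, and integrality is not needed.

**Theorem 4** *Let $d\to\infty$ with $\lambda_x/\sqrt d\to\cos\phi_x$ and $\lambda_y/\sqrt d\to\cos\phi_y$, where $\phi_x,\phi_y\in[0,\pi/2]$. If $\phi_x+\phi_y\ge\pi/2$, then $\rho$ and $\rho_+$ tend to zero. Otherwise*

$$
\rho\to\cos(\phi_x+\phi_y),
\qquad
\rho_+\to\frac{\cos^2\phi_x+\cos^2\phi_y-1}{\cos\phi_x\cos\phi_y}.
$$

The transition occurs where supports of sizes $k_x$ and $k_y$ are no longer forced to intersect.

## 6. Discussion

### 6.1 The Penalized Program

In practice, Wu et al. maximize $F-\beta\sum_u|x_u|_1-\gamma\sum_v|y_v|_1$ subject to the $\ell_2$ bounds. For $A\ge0$, replacing each row $l$ by $\|l\|e_1$ shows that this program also has a global optimum of rank at most one. The alignment of its local optima obeys the same law, with the number of nonzeros per row in the role of $\lambda^2$.

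**Corollary 1** *For integers $k_x,k_y\ge2$, the bounds of Theorem 2 hold at every local maximum of the penalized program whose rows have more than $k_x$ and $k_y$ nonzeros, respectively. The examples of Theorem 3 have exactly $k_x$ and $k_y$ nonzeros per row, and are strict local maxima of the penalized program for all sufficiently small $\beta,\gamma>0$.*

### 6.2 Latent Dimension and Scope

Fix $\lambda_x^2=\lambda_y^2=k$. At $d=k$, every local maximum is already within a factor $1-O(1/k)$ of $\mathrm{SDP}(A)$. Further dimensions thus raise the global optimum by a relative amount $O(1/k)$ at most, while doubling $d$ removes every guarantee for local optima.

Our examples have exponentially many rows in $d$, and we do not know whether the limits in Theorem 4 are attained at polynomial size. Poor strict local optima do occur at practical sizes: Appendix B.6 gives one with $d=1024$, $k=32$, 67,584 rows per mapping, and ratio $1/32$.

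The results concern the alignment objective. They do not say which optimum a random start reaches. Nor does low alignment imply poor ranking, since on nonnegative data it is the degenerate model that has the highest alignment.

## 7. Conclusion

We have shown that non-degenerate optima of RMLS on connected nonnegative data are never global, and that for $d\ge3$ they can occur exactly when an $\ell_1$ constraint is non-vacuous. We have also determined the limiting worst-case value of local optima, for both general and nonnegative data, at all sparsity levels.

## Appendix A. Degenerate Solutions Under Both Constraints

We prove Proposition 1. We have $F\le\sum a_{uv}$, with equality exactly when $x_u=y_v$ is a unit vector for every edge $(u,v)$. Taking all rows equal to $e_1$ attains the bound. Connectivity gives the first statement.

Now consider a local maximum with $\lambda_x=\lambda_y=\sqrt d$. If $\|x_u\|<1$, then $\sum_va_{uv}y_v=0$, so small moves of $x_u$ preserve $F$ and give further local maxima. For a neighbor $v$ of $u$, the gradient with respect to $y_v$ then sweeps an open set, although optimality forces it to be a multiple of $y_v$. Hence all $x_u$, and likewise all $y_v$, are unit vectors.

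Put $c_{uv}=\langle x_u,y_v\rangle$. Apply (8) below with $P_u=I-x_ux_u^\top$, $P_v=I-y_vy_v^\top$ and $g_u=g_v=1$. Since $\operatorname{tr}(P_uP_v)=d-2+c_{uv}^2$, we obtain

$$
\sum_{u,v}a_{uv}(1-c_{uv})(d-2-c_{uv})\le0.
$$

For $d\ge3$, this forces $c_{uv}=1$ on every edge. ■

## Appendix B. Proofs of Theorems

We let $w$ range over the rows of both mappings. Row $w$ is $l_w$, its $\ell_1$ bound is $\lambda_w$, and $\omega_w$ is the gradient of $F$ with respect to it. With $\operatorname{sign}0=0$, define

$$
W(l)=\{\xi:\ \operatorname{supp}\xi\subseteq\operatorname{supp}l,\ \ \langle\xi,l\rangle=\langle\xi,\operatorname{sign}l\rangle=0\}.
$$

### B.1 Proof of Theorem 1

The proof rests on two lemmas. Call a feasible solution with unit rows *stable* if there are $\Lambda_w>0$ and $\beta_w\ge0$ such that:

(i) $\omega_w=\Lambda_wl_w+\beta_w\operatorname{sign}l_w$ for all $w$, and $|l_w|_1=\lambda_w$ whenever $\beta_w>0$;

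(ii) the form $Q(h)=\sum_{u,v}a_{uv}\langle h_u,h_v\rangle-\frac12\sum_w\Lambda_w\|h_w\|^2$ is negative definite on $\mathcal W=\{h:\ h_w\in W(l_w)\text{ whenever }\beta_w>0\}$.

**Lemma 1** *A stable solution is a strict local maximum of (1).*

**Proof** Let $h$ be a feasible perturbation, and let $h_w^\circ$ be the part of $h_w$ outside the support of $l_w$. Put

$$
s_w=-\langle l_w,h_w\rangle-\tfrac12\|h_w\|^2,\qquad t_w=-\langle\operatorname{sign}l_w,h_w\rangle.
$$

The $\ell_2$ constraint gives $s_w\ge0$. When $\beta_w>0$, the $\ell_1$ constraint gives $t_w\ge|h_w^\circ|_1$. By (i), the change in $F$ is exactly $Q(h)-R$, where $R=\sum_w(\Lambda_ws_w+\beta_wt_w)\ge0$.

Each linear functional defining $\mathcal W$ has size $O(R+\|h\|^2)$ at $h$, and hence so does the distance from $h$ to $\mathcal W$. By (ii), there are constants $c,C>0$ with

$$
Q(h)-R\le-c\|h\|^2+C\|h\|\,(R+\|h\|^2)-R.
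$$

This is negative for all small $h\ne0$. ■

We now construct data from a hidden sign vector, of which each row sees a part. Since $k_x\le\lambda_x^2<k_x+1$, there are $b_x>c_x\ge0$ with

$$
k_xb_x+c_x=\lambda_x,\qquad k_xb_x^2+c_x^2=1,
$$

and $c_x=0$ if $\lambda_x^2$ is an integer. Let $\mathcal V_x\subset\mathbb R^d$ be the set of signed permutations of the vector with $k_x$ entries $b_x$, one entry $c_x$ if $c_x>0$, and zeros elsewhere.

Draw $\sigma\in\{\pm1\}^d$ and sets $S,T\subseteq[d]$ of sizes $k_x,k_y$, independently and uniformly. Define $\mathbf x\in\mathcal V_x$ by $\mathbf x_z=b_x\sigma_z$ for $z\in S$. If $c_x>0$, also pick $i\notin S$ uniformly, and let $\mathbf x_i$ be $c_x$ times a random sign of mean $\mu_x\sigma_i$. Here $\mu_x\in[0,1]$ will be chosen later. Define $\mathcal V_y$ and $\mathbf y$ from $(\sigma,T)$ in the same way, with independent extra randomness.

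For a real function $B$ of $|S\cap T|$ with $\mathbb EB=1$, put

$$
a_{xy}=\mathbb E\big[B\,\mathbf 1\{\mathbf x=x,\ \mathbf y=y\}\big],\qquad x\in\mathcal V_x,\ y\in\mathcal V_y. \tag{3}
$$

The entries sum to one, so $\mathrm{OPT}(A)\ge1$. In the *planted solution*, each row equals the vector that indexes it.

Let $p_x=k_x/d$, $p_y=k_y/d$ and

$$
\kappa(B)=\frac{\mathbb E[B\,|S\cap T|]}{\sqrt{k_xk_y}}.
$$

When $\lambda_x^2,\lambda_y^2$ are integers, the planted solution has $F=\kappa(B)$. Call $B$ *admissible* if $0\le\kappa(B)\le\sqrt{p_xp_y}$ and, for every $z\in[d]$,

$$
\mathbb E[B\,f(S)g(T)]\le\kappa(B)\sqrt{\mathbb Ef^2\,\mathbb Eg^2} \tag{4}
$$

whenever $f$ and $g$ vanish on sets that omit $z$. By Cauchy–Schwarz, $B=1$ is admissible, with $\kappa(1)=\sqrt{p_xp_y}$.

**Lemma 2** *Suppose that $\min(k_x,k_y)<d$. Let $B=(1-\delta)B_0+\delta$, where $B_0$ is admissible and $0<\delta\le1$. For suitable $\mu_x,\mu_y$, the planted solution is stable, with all $\beta_w>0$.*

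**Proof** Write $\kappa=\kappa(B)$ and

$$
\kappa'=(1-\delta)\kappa(B_0)+\delta\,\frac{\sqrt{(k_x-1)(k_y-1)}}{d-1}.
$$

Since $\min(k_x,k_y)<d$, we have $0\le\kappa'<\kappa$. Fix $\varepsilon>0$ with $(1-\varepsilon)\kappa>\kappa'$.

*Condition (i).* By symmetry, $\mathbb E[B\mid S]=1$, and $\mathbb E[B\mathbf 1_{z\in T}\mid S]$ takes one value $\alpha_x$ for $z\in S$ and one value $\alpha_x'$ for $z\notin S$. We have $\alpha_x=\kappa\sqrt{k_y/k_x}\in(0,p_y]$. The average over all $z$ is $p_y$, so $\alpha_x'\ge\alpha_x$ when $k_x<d$.

Let $\bar c_y=\mu_yc_y/(d-k_y)$, or $\bar c_y=0$ if $c_y=0$. Then

$$
\mathbb E[\mathbf y_z\mid\sigma,T]=\sigma_z\big(\bar c_y+(b_y-\bar c_y)\mathbf 1_{z\in T}\big).
$$

Also, $\mathbf x$ determines $S$, and $\mathbb E[\sigma_z\mid\mathbf x]$ equals $\operatorname{sign}\mathbf x_z$ on $S$, $\mu_x\operatorname{sign}\mathbf x_i$ at $i$, and zero elsewhere. Therefore $\mathbb E[B\mathbf y\mid\mathbf x]$ has entries $\nu_x\operatorname{sign}\mathbf x_z$ on $S$, $\mu_x\nu_x'\operatorname{sign}\mathbf x_i$ at $i$, and zero elsewhere, where

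$$
\nu_x=\bar c_y+(b_y-\bar c_y)\alpha_x\ge\alpha_xb_y,\qquad
\nu_x'=\bar c_y+(b_y-\bar c_y)\alpha_x'\ge\nu_x.
$$

If $c_x=0$, set $\mu_x=0$. Otherwise require

$$
\mu_x=\Big((1-\varepsilon)\frac{c_x}{b_x}+\varepsilon\Big)\frac{\nu_x}{\nu_x'}.
$$

Impose the symmetric requirement on $\mu_y$. The right-hand sides define a continuous map of $[0,1]^2$ into itself, so Brouwer's theorem gives a solution. With this choice,

$$
\mathbb E[B\mathbf y\mid\mathbf x]=\Lambda_x\mathbf x+\varepsilon\nu_x\operatorname{sign}\mathbf x,
\qquad \Lambda_x=(1-\varepsilon)\nu_x/b_x, \tag{5}
$$

and symmetrically for $\mathbb E[B\mathbf x\mid\mathbf y]$. Since $\mathbf x$ is uniform on $\mathcal V_x$, the gradient at a row is (5) divided by $|\mathcal V_x|$. This proves (i). Moreover,

$$
\sqrt{\Lambda_x\Lambda_y}\ge(1-\varepsilon)\sqrt{\alpha_x\alpha_y}=(1-\varepsilon)\kappa>\kappa'. \tag{6}
$$

*Condition (ii).* Write $h\in\mathcal W$ as a pair of functions $\xi(\mathbf x)\in W(\mathbf x)$ and $\eta(\mathbf y)\in W(\mathbf y)$. Let $H_x^2=\mathbb E\|\xi\|^2$ and $H_y^2=\mathbb E\|\eta\|^2$. Since $b_x\ne c_x$, the space $W(\mathbf x)$ consists of the vectors supported on $S$ and orthogonal to $\sigma$.

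For fixed $\sigma$ and $z$, apply (4) to $f(S)=\mathbb E[\xi_z\mid\sigma,S]$ and $g(T)=\mathbb E[\eta_z\mid\sigma,T]$. Sum over $z$, average over $\sigma$, and use the inequalities of Cauchy–Schwarz and Jensen. This gives

$$
\mathbb E[B_0\langle\xi,\eta\rangle]\le\kappa(B_0)H_xH_y.
$$

Let $P$ be the orthogonal projection onto $W(\mathbf x)$. It annihilates $\sigma$ and has trace $k_x-1$, so by symmetry

$$
\mathbb E[P\mid\sigma]=\frac{k_x-1}{d-1}\Big(I-\frac{\sigma\sigma^\top}{d}\Big). \tag{7}
$$

For every unit vector $q$ we have $\langle q,\xi\rangle=\langle Pq,\xi\rangle$. Hence, by Cauchy–Schwarz,

$$
\|\mathbb E[\xi\mid\sigma]\|^2\le\frac{k_x-1}{d-1}\,\mathbb E[\|\xi\|^2\mid\sigma],
$$

and likewise for $\eta$. Since $\xi$ and $\eta$ are independent given $\sigma$,

$$
\mathbb E\langle\xi,\eta\rangle\le\frac{\sqrt{(k_x-1)(k_y-1)}}{d-1}H_xH_y.
$$

Combining the two estimates gives $Q(h)\le\kappa'H_xH_y-\frac12\Lambda_xH_x^2-\frac12\Lambda_yH_y^2$. By (6), this is negative for $h\ne0$. ■

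We now deduce Theorem 1.

**Proof** Start from the stable solution of Lemma 2 with $B=1$, whose data are nonnegative. Every orbit $\mathcal O$ of a unit vector under signed permutations satisfies

$$
\sum_{l\in\mathcal O}l=0,\qquad\sum_{l\in\mathcal O}ll^\top=\frac{|\mathcal O|}{d}I.
$$

In particular, both mappings have column rank $d$.

For each prescribed row of $L_x$, add its whole orbit $\mathcal O$ as new rows. Join $x'\in\mathcal O$ to each old row $y\in\mathcal V_y$ with weight $\tau(1+\langle x',y\rangle)\ge0$. The gradient at $x'$ is $\tau|\mathcal V_y|x'/d$, and the gradient at $y$ increases by $\tau|\mathcal O|y/d$. Treat the prescribed rows of $L_y$ symmetrically. Then (i) holds with $\beta_w=0$ on the new rows. On $\mathcal W$, for constants $c,C>0$ independent of $\tau$,

$$
Q(h)\le-c\|h_{\rm old}\|^2-c\tau\|h_{\rm new}\|^2+C\tau\|h_{\rm old}\|\|h_{\rm new}\|.
$$

Thus (ii) holds for small $\tau>0$.

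Next add a positive constant to every entry of $A$. The rows of each mapping sum to zero, so (i) is unchanged. Condition (ii) persists if the constant is small.

Finally, appending zero columns preserves (i). The form $Q$ is a sum of identical forms, one for each column. Within $\mathcal W$, only rows with $\beta_w=0$ can move in a new column, and (ii) already makes the form negative definite on those rows. Lemma 1 completes the proof. ■

### B.2 Proof of Theorem 2

**Proof** Let $W_w=W(l_w)$ if $|l_w|_1=\lambda_w$, and $W_w=l_w^\perp$ otherwise. We claim that $\dim W_w\ge m_w:=\lfloor\lambda_w^2\rfloor-1$. This is clear in the second case. In the first, Cauchy–Schwarz gives $|\operatorname{supp}l_w|\ge\lambda_w^2$. If the support has size exactly $m_w+1$, equality holds and $l_w$ is parallel to its sign vector, so only one linear condition is imposed. Otherwise the support has size at least $m_w+2$, and at most two are imposed.

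For $\xi_w\in W_w$, the rows

$$
l_w(t)=\frac{l_w+t\xi_w}{\sqrt{1+t^2\|\xi_w\|^2}}
$$

are feasible for small $|t|$. The coefficient of $t^2$ in $F$ is therefore nonpositive:

$$
\sum_{u,v}a_{uv}\langle\xi_u,\xi_v\rangle\le\frac12\sum_{u,v}a_{uv}\langle x_u,y_v\rangle\big(\|\xi_u\|^2+\|\xi_v\|^2\big).
$$

Let $P_w$ project onto an $m_w$-dimensional subspace of $W_w$. Take arbitrary unit vectors $g_w$ in a common space and a standard Gaussian matrix $G$, and set $\xi_w=P_wGg_w/\sqrt{m_w}$. Since $\mathbb E\|\xi_w\|^2=1$, taking expectations gives

$$
F\ge\sum_{u,v}a_{uv}\langle g_u,g_v\rangle\frac{\operatorname{tr}(P_uP_v)}{\sqrt{m_um_v}}. \tag{8}
$$

For $A\ge0$, take all $g_w$ equal. From $\operatorname{tr}((I-P_u)(I-P_v))\ge0$ we get $\operatorname{tr}(P_uP_v)\ge\Delta-2$, which proves the second bound.

For general $A$, let the $g_w$ attain $\mathrm{SDP}(A)$. Write

$$
\frac{P_u}{\sqrt{m_u}}=\cos\psi_x\,\frac{I}{\sqrt d}+\sin\psi_x\,Z_u,
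$$

where $Z_u$ has trace zero and Frobenius norm one, and likewise for $P_v$. The right side of (8) equals

$$
\cos\psi_x\cos\psi_y\,\mathrm{SDP}(A)+\sin\psi_x\sin\psi_y\sum_{u,v}a_{uv}\langle g_u\otimes Z_u,\ g_v\otimes Z_v\rangle.
$$

The last sum is at least $-\mathrm{SDP}(A)$, because $-g_u\otimes Z_u$ and $g_v\otimes Z_v$ are unit vectors. ■

### B.3 Proof of Theorem 3

We exhibit two admissible functions. Neither lemma requires $\lambda_x^2,\lambda_y^2$ to be integers.

**Lemma 3** *There is an admissible $B_0\ge0$ with $\kappa(B_0)=\max(\Delta,0)/\sqrt{k_xk_y}$.*

**Proof** Let $B_0$ be the normalized indicator that $|S\cap T|$ takes its least possible value, $\max(\Delta,0)$. This value is at most the mean $k_xk_y/d$, so $\kappa(B_0)\le\sqrt{p_xp_y}$. For $f,g$ as in (4), Cauchy–Schwarz and symmetry give

$$
\mathbb E[B_0fg]^2\le\mathbb E[B_0\mathbf 1_{z\in T}f^2]\ \mathbb E[B_0\mathbf 1_{z\in S}g^2]=\kappa(B_0)^2\,\mathbb Ef^2\,\mathbb Eg^2. \qquad ■
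$$

**Lemma 4** *If $\Delta\ge1$, there is an admissible $B_0$ with $\kappa(B_0)$ equal to the bound in (2).*

**Proof** Let $\mathbb E'$ denote expectation given $d\in S\cap T$. Under this condition, $S'=S\setminus\{d\}$ and $T'=T\setminus\{d\}$ are independent uniform subsets of $[n]$, where $n=d-1$, with sizes $m_x=k_x-1$ and $m_y=k_y-1$.

View $M=1/|S\cap T|$ as the kernel of an operator between the corresponding $L^2$ spaces. Let $N$ be the sum of its singular values, and let $U$ be the kernel of the partial isometry in its polar decomposition. Then $U$ has operator norm one and $\mathbb E'[UM]=N$. It is invariant under permutations, so it is a function of $|S\cap T|$. Both $M$ and its adjoint send $1$ to a positive constant, so $\mathbb E'U=1$.

Every function $H$ of $|S\cap T|$ satisfies $\mathbb E[H\,|S\cap T|]=d\,p_xp_y\,\mathbb E'H$, and $|S\cap T|\ge1$ always. Hence $B_0=U/(d\,p_xp_yN)$ satisfies

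$$
\mathbb EB_0=1,\qquad\kappa(B_0)=\frac1{N\sqrt{k_xk_y}}.
$$

Since $N\ge\mathbb E'M=d/(k_xk_y)$, we have $\kappa(B_0)\le\sqrt{p_xp_y}$. By symmetry it suffices to check (4) for $z=d$, where

$$
\mathbb E[B_0fg]=\frac{\mathbb E'[Ufg]}{dN}\le\frac{\sqrt{\mathbb E'f^2\,\mathbb E'g^2}}{dN}=\kappa(B_0)\sqrt{\mathbb Ef^2\,\mathbb Eg^2}.
$$

It remains to compute $N$. We use the standard decomposition of functions on $m$-subsets of $[n]$ (see Filmus, 2016). This space is an orthogonal sum of pairwise non-isomorphic, absolutely irreducible modules of the symmetric group, indexed by $0\le j\le\min(m,n-m)$. Module $j$ has dimension $\binom nj-\binom n{j-1}$ and is generated by

$$
\chi_j(S')=\prod_{i=1}^j\big(\mathbf 1_{2i-1\in S'}-\mathbf 1_{2i\in S'}\big).
$$

For different $m$, the modules with index $j$ are isomorphic by a map preserving $\chi_j$. As $\Delta\ge1$, the indices common to $m_x$ and $m_y$ are $0,\dots,J$. By Schur's lemma, the singular value of $M$ on module $j$ is

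$$
s_j=\frac{|\mathbb E'[M\chi_j(S')\chi_j(T')]|}{\sqrt{q_xq_y}},
\qquad
q_x=\mathbb E'\chi_j(S')^2=\frac{2^jm_x^{\underline j}(d-k_x)^{\underline j}}{n^{\underline{2j}}},
$$

with $q_y$ defined likewise.

Condition on $\chi_j(S')\chi_j(T')\ne0$, an event of probability $q_xq_y$. Each set then contains one element of each of the first $j$ pairs. They agree on $i\sim\mathrm{Bin}(j,1/2)$ pairs, and $\chi_j(S')\chi_j(T')=(-1)^{j-i}$. Independently, their remaining parts are uniform subsets of $n-2j$ points, with sizes $m_x-j$ and $m_y-j$. Let $\ell$ be the size of the intersection of these parts. We have

$$
\sum_{i=0}^j\binom ji\frac{(-1)^i}{1+\ell+i}=\frac{j!\,\ell!}{(\ell+j+1)!},
$$

and

$$
\mathbb E\frac{\ell!}{(\ell+j+1)!}
=\frac{(m_x-j)!}{k_x!\binom{n-2j}{m_y-j}}\sum_{\ell\ge0}\binom{k_x}{\ell+j+1}\binom{n-j-m_x}{m_y-j-\ell}
=\frac{(d-j)!\,(m_x-j)!\,(m_y-j)!}{(n-2j)!\,k_x!\,k_y!}.
$$

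The last step is Vandermonde's identity. The terms with $\ell<0$ vanish because $m_x+m_y\ge n$. It follows that

$$
s_j=\frac{j!\,(d-j)!}{n!\,k_xk_y}\,r_j,
\qquad\text{with multiplicity}\qquad
\frac{n!\,(d-2j)}{j!\,(d-j)!}.
$$

Thus $N=\sum_{j=0}^J(d-2j)r_j/(k_xk_y)$, as required. ■

We now deduce Theorem 3.

**Proof** Apply Lemmas 1 and 2 to the functions of Lemmas 3 and 4. The planted solution is a strict local maximum with $F=\kappa(B)$, and $\mathrm{OPT}(A)\ge1$. In the first case $A\ge0$. Letting $\delta\to0$ gives both bounds.

When $k_x=k_y=k$, put $G_j=r_j(k-j)(d+1-2j)$ for $j\le J$, and $G_{J+1}=0$. Then $G_j-G_{j+1}=(\Delta+1)(d-2j)r_j$. The sum in (2) therefore equals $k(d+1)/(\Delta+1)$. ■

### B.4 Proof of Theorem 4

**Proof** The lower bounds follow from Theorem 2 and $\rho\ge0$.

For the upper bounds, first let $\phi_x,\phi_y\in(0,\pi/2)$. By (5) and $1\le b_x\lambda_x$, the planted solution of Lemma 2 has

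$$
F=\Lambda_x+\varepsilon\nu_x\lambda_x\le\lambda_x\nu_x\le\lambda_x(\alpha_xb_y+\bar c_y)
\le\frac{\lambda_x}{\sqrt{k_x}}\,\kappa(B)+\frac{\lambda_x}{\sqrt{k_y}\,(d-k_y)}.
$$

Here we used $c_y<b_y\le1/\sqrt{k_y}$. Hence $F\le\kappa(B)+O(1/d)$. Letting $\delta\to0$, Lemma 3 gives the stated limit for $\rho_+$. It also shows that both ratios tend to zero when $\phi_x+\phi_y\ge\pi/2$.

If $\phi_x+\phi_y<\pi/2$, then $\Delta\ge1$ for large $d$, and we use Lemma 4. For fixed $j$, we have $r_j\to(\tan\phi_x\tan\phi_y)^j$. The terms of the sum in (2) are nonnegative, so Fatou's lemma gives

$$
\limsup\rho\le\cos\phi_x\cos\phi_y\,(1-\tan\phi_x\tan\phi_y)=\cos(\phi_x+\phi_y).
$$

If an angle equals $0$ or $\pi/2$, both claimed limits equal $\cos\phi_x\cos\phi_y$. It then suffices to show $\rho_+\le\lambda_x\lambda_y/d$. This is trivial when $k_x=k_y=d$. Otherwise take $B=1$. Since $\mathbb E[\mathbf x\mid\sigma]=(k_xb_x+\mu_xc_x)\sigma/d$, and likewise for $\mathbf y$, the planted solution has $F\le\lambda_x\lambda_y/d$. ■

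### B.5 Proof of Corollary 1

**Proof** For the first statement, use $W_w=W(l_w)$ for every row in Appendix B.2. Its dimension is at least $|\operatorname{supp}l_w|-2$. The curves $l_w(t)$ do not increase the penalty, so $F$ is locally maximal along them and the argument applies.

In the examples of Theorem 3, each row is parallel to its sign vector. We may therefore lower $\beta_w$ in (i) to the penalty parameter of that row, raising $\Lambda_w$ and preserving (ii). For small $h$, the penalized objective changes by $Q(h)-\sum_w(\Lambda_ws_w+\beta_w|h_w^\circ|_1)$. The space $W(l_w)$ is now defined by $\langle l_w,h_w\rangle=0$ and $h_w^\circ=0$, so the proof of Lemma 1 applies. ■

### B.6 A Small Example

Let $k\ge2$ be a power of two, $d=k^2$, $\lambda_x^2=\lambda_y^2=k$ and $B=1$. Identify the coordinates with $\mathbb F_k^2$. In (3), let $S,T$ be independent uniform affine lines, and let $\sigma=(-1)^f$ for a uniform $\mathbb F_2$-affine function $f$. Keep only the rows that occur. There are $k^2+k$ lines with $2k$ sign patterns each, giving $2k^2(k+1)$ rows per mapping.

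For $z\notin S$, some affine function vanishes on $S$ and equals one at $z$. Hence $\mathbb E[\sigma\mid\mathbf x]=\operatorname{sign}\mathbf x$ and $\mathbb E[\mathbf y\mid\mathbf x]=\mathbf x/k$. Any two points lie on exactly one line, so (7) also holds. As in Lemma 2, the planted solution is stable, because $(k-1)/(d-1)<1/k$. It has $F=1/k$, while $\mathrm{OPT}(A)=1$. Taking $k=32$ gives the example in Section 6.2.
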